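# Exact Workload Bounds for GFP Scheduled DAG Tasks with Minimum and Maximum Execution Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interference caused by a DAG task depends on how short its nodes can be as well as on how long, since a node that ends early enables its children early. In this paper every execution requirement ranges over an interval. We show that the largest workload an $n$-node DAG can execute within $t$ time units of its release, on unlimited cores, equals the workload of at most $n$ independent nodes with fixed release times and lengths. These nodes do not depend on $t$ and are computable in strongly polynomial time. For constrained deadlines, unlimited cores, and nodes that may be delayed up to their latest release times, we compute the exact workload in any window in polynomial time. This gives a sufficient test for global fixed-priority scheduling. If nodes are never delayed, the workload in a window is instead NP-hard to approximate within $n^{1-\varepsilon}$. For arbitrary given priorities, and unless P = NP, no polynomial-time test comes within that factor of an exact test in cores or speed.

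## I. Introduction

Response-time analysis for *global fixed task priority* (GFP) schedulers rests on a bound on the work that a higher priority task can execute in a window. For a *directed acyclic graph* (DAG) task, running every node for as long as possible does not give the worst case: shortening a node may pull a wide section of the graph into the window.

Marinho and Petters [1] give every node both a minimum and a maximum execution requirement. Their workload bound releases each node as if its ancestors took their minimum, and then runs it for its maximum. The result is a convenient sum of one ramp function per node. However, it lets a node be short for the benefit of its children and long for its own benefit, which no execution can do. This paper asks what the workload is when each node must take a single value, and whether it still has a simple form.

*a) Related Work:* Melani et al. [2] bound the workload by spreading an activation over all cores. Fonseca et al. [3] use the graph structure, relaxed to a nested fork-join graph for the last activation in the window. Dinh et al. [4] treat that activation for general DAGs with an integer program. These analyses do not use minimum requirements. Nasri et al. [5] do use them, in a state-space exploration for limited-preemptive tasks.

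When all minima are zero, the underlying combinatorics is the duality of Greene and Kleitman [6], which A. Frank [7] proved by minimum-cost flows. He et al. [8] use such flows for self-interference.

The closest work on intervals comes from planning. Muscettola [9] computes tight resource envelopes of temporal networks with instantaneous resource changes. J. Frank and Morris [10] treat consumption at a constant rate, which is the nature of our workload. Their networks are more general than ours. For a broad class of them, their algorithm is polynomial in the number of activities and the *time horizon*, and hence pseudo-polynomial.

We borrow the lattice arguments of Topkis [11], the breakpoint search of Eisner and Severance [12], and the argument of Graham [13]. The restriction to $m-1$ carry-in tasks is that of Guan et al. [14], which was applied to DAG tasks in [1].

*b) This Research:* On unlimited cores, the exact workload of one activation is again a sum of at most $n$ ramps (Theorem 1). The formula of [1] thus has the right shape, and we compute the parameters that make it exact. We extend this to windows, with nodes that may be delayed up to their latest release times (Theorem 2). The resulting test (Theorem 3) accepts task sets that every safe analysis ignoring the minima rejects, even at a speed linear in $n$. Finally, the same workload becomes inapproximable if delays are excluded, and this limits every efficient GFP test for arbitrary given priorities (Theorem 4). To our knowledge, the linear size of the exact curve, its strongly polynomial computation and the inapproximability are new.

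## II. System Model

*a) Task specifications:* The sporadic tasks $\tau_1,\tau_2,\dots$ are listed by decreasing priority. Task $\tau_i$ has a DAG, a period $T_i$ and a deadline $D_i\le T_i$. We omit the index when discussing one task. Its node set is $V$, with $|V|=n$, and $u\prec v$ means that $u$ is a proper ancestor of $v$. An *ideal* is a set of nodes that contains all ancestors of its members.

In each activation, every node $v$ independently takes a requirement $c_v\in[a_v,b_v]$, where $a_v\ge0$. All parameters are rational. A node is ready once its parents have completed, and a ready node with $c_v=0$ completes at once. We write $C=\sum_v b_v$, and $L$ for the critical path length under $b$.

Let $e_v(c)$ be the largest $c$-length of a path ending at a parent of $v$, or $0$ if $v$ has no parent. The *earliest release time* of $v$ is $e_v=e_v(a)$. For $u\prec v$, let $d(u,v)$ be the largest total $a$-length of the interior nodes of a path from $u$ to $v$. A *ramp* is a function
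$$\rho(t;e,c)=\min(\max(t-e,0),c).$$

**Definition 1 (Workload curve).** For real $t$,
$$F(t)=\max_{a\le c\le b}\ \sum_{v\in V}\rho(t;e_v(c),c_v).$$

No node can start earlier than $e_v(c)$ after the release. Hence $F(t)$ bounds the work of an activation within $t$ time units of its release. On unlimited cores it is attained by the *delay-free* execution, which runs every node as soon as it is ready. Note that $F(t)=0$ for $t\le0$ and $F(t)=C$ for $t\ge L$.

*b) Platform and scheduler specifications:* There are $m$ identical unit-speed cores and a fully preemptive GFP scheduler with free migration. Ties within a task are broken arbitrarily, without advance knowledge of the requirements. Bounded intervals contain finitely many scheduling events.

*c) Algorithmic tools:* We use two published results.

- **(T1)** Linear programs whose matrix has entries in $\{0,\pm1\}$ are solvable in strongly polynomial time [15].
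- **(T2)** A supermodular function on a family of sets closed under union and intersection can be maximized in strongly polynomial time. The input is a value oracle, the smallest member of the family and, for each element, the smallest member containing it, if any [16].

## III. Exact Workload of a Single Activation

The bound of [1] is $F(t)\le\sum_v\rho(t;e_v,b_v)$. The alternative is to replace all minima by zero. Both can be far off on the same graph. Take a chain of $k$ nodes with interval $[0,1]$, followed by one node with $[1,1]$, followed by $k$ parallel nodes with $[1,1]$. At $t=1$ the two bounds are $k+1$ and $k$, whereas $F(1)=1$.

To compute $F$, we first fix the set of nodes that have started. For an ideal $A$, let $g(A,t)$ be the maximum of $\sum_{v\in A}(f_v-s_v)$ subject to
$$s_v\ge e_v,\qquad f_v\le t,\qquad f_v-s_v\le b_v,\qquad f_u+d(u,v)\le s_v\ \ (u\prec v) \tag{1}$$
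for all $u,v\in A$. We allow $f_v<s_v$, so the program is always feasible.

**Lemma 1 (Min-max formula).** *We have $F(t)=\max_A g(A,t)$, where $A$ ranges over the ideals. Moreover,*
$$g(A,t)=\min_{\pi}\sum_{v\in A}M_{v,\pi(v)}(t), \tag{2}$$
*where $\pi$ ranges over the permutations of $A$, and*
$$M_{v,u}(t)=\begin{cases}\min(t-e_v,\ b_v)&u=v,\\ \min(t-e_v,\ -d(u,v))&u\prec v,\\ t-e_v&\text{otherwise.}\end{cases}$$

*Proof.* Given $c$, take the ideal $A=\{v:e_v(c)<t\}$, and set $s_v=e_v(c)$ and $f_v=\min(e_v(c)+c_v,t)$. This satisfies (1), and its value is the workload of $c$. Hence $F(t)\le\max_A g(A,t)$.

Conversely, take a solution of (1). Put $c_v=\max(a_v,f_v-s_v)$ on $A$ and $c_v=a_v$ elsewhere. We show by induction along the graph that $e_v(c)\le s_v$ on $A$. Consider a path that attains $e_v(c)$. If all its nodes take their minimum, then $e_v(c)\le e_v\le s_v$. Otherwise let $u$ be its last node with $c_u>a_u$. Then $c_u=f_u-s_u$, so
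$$e_v(c)\le e_u(c)+c_u+d(u,v)\le f_u+d(u,v)\le s_v.$$
Therefore $\rho(t;e_v(c),c_v)\ge\min(t-s_v,c_v)\ge f_v-s_v$ for all $v\in A$, which gives $F(t)\ge g(A,t)$.

For (2), note that (1) implies $f_u-s_v\le M_{v,u}(t)$ for all $u,v\in A$. Conversely, translate any solution of these inequalities so that $\max_u f_u=t$. Its value is unchanged, and it now satisfies (1). So $g(A,t)$ is the value of the linear programming dual of the assignment problem with costs $M(t)$. ∎

By (2), each $g(A,\cdot)$ is concave and piecewise linear, with integer slopes between $0$ and $|A|$. The curve $F$ is a maximum of exponentially many such functions. The next lemma controls how they cross.

**Lemma 2 (Exchange inequalities).** *Let $A$ and $B$ be ideals.*

*(i) For all $t,t'$,*
$$g(A\cup B,\max(t,t'))+g(A\cap B,\min(t,t'))\ \ge\ g(A,t)+g(B,t').$$

*(ii) If $A\subseteq B$, then $g(B,t)-g(A,t)$ is non-decreasing in $t$, with slope at most $|B\setminus A|$.*

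*Proof.* (i) Take optimal solutions for $(A,t)$ and $(B,t')$, and subtract $t$ and $t'$, respectively, from all their coordinates. The first two constraints of (1) become $s_v\ge e_v-t$ (respectively $e_v-t'$) and $f_v\le0$. The others are unchanged. Give the value $+\infty$ to coordinates outside a solution's ideal.

The coordinatewise maximum is a shifted solution for $(A\cap B,\min(t,t'))$. The coordinatewise minimum is one for $(A\cup B,\max(t,t'))$. Indeed, for $u\prec v$, the solution that supplies $s_v$ has $v$ in its ideal, and hence also $u$, so $f_u+d(u,v)\le s_v$ still holds. The other constraints are immediate. The two new values have the same sum as the old ones.

(ii) Monotonicity is (i) applied to $(B,t)$ and $(A,t+\delta)$, for $\delta\ge0$. For the slope, take optimal solutions for $(B,t+\delta)$ and $(A,t)$, this time *without* shifting. Their coordinatewise maximum on $A$ is feasible for $(A,t+\delta)$.

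Now take their minimum on $A$. On $B\setminus A$, take the first solution with each $f_v$ lowered by $\delta$. This is feasible for $(B,t)$, because no node of $B\setminus A$ precedes a node of $A$. Only $\delta|B\setminus A|$ has been lost, so
$$g(A,t+\delta)+g(B,t)\ge g(B,t+\delta)+g(A,t)-\delta|B\setminus A|.\qquad∎$$

Informally, a longer window favours a larger set of started nodes, and each added node raises the slope by at most one.

**Theorem 1 (Ramp decomposition).** *For every DAG with $n$ nodes and interval requirements, there are $q\le n$ and numbers $\hat e_k\ge0$, $\hat c_k>0$ such that*
$$F(t)=\sum_{k=1}^{q}\rho(t;\hat e_k,\hat c_k)\qquad\text{for all }t.$$
*In particular, $F$ has at most $2n$ breakpoints. The numbers $\hat e_k,\hat c_k$ are computable in strongly polynomial time.*

*Proof. Shape.* By Lemma 2(i) with $t=t'$, the maximizers of $g(\cdot,t)$ are closed under union. Let $A(t)$ be the largest one. For $t<t'$, the same inequality shows that $A(t)\cup A(t')$ is a maximizer at $t'$. Hence $A(t)\subseteq A(t')$.

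By Lemma 1, $F$ is continuous and piecewise linear with non-negative integer slopes. Fix $\theta$, and let $A\subseteq B$ be the values of $A(t)$ just before and just after $\theta$. By Lemma 2(ii), the right slope of $g(B,\cdot)$ at $\theta$ is at most $|B\setminus A|$ plus the right slope of $g(A,\cdot)$. By concavity, the latter is at most the left slope of $g(A,\cdot)$. So the slope of $F$ rises by at most $|B\setminus A|$ at $\theta$. Since the ideals are nested, all rises together total some $q\le n$.

The slope is zero before $0$ and after $L$, so the falls also total $q$. List the rises as $\hat e_1\le\dots\le\hat e_q$ and the falls as $z_1\le\dots\le z_q$, with multiplicity. The slope is never negative, so $z_k>\hat e_k$. Set $\hat c_k=z_k-\hat e_k$.

*Computation.* For fixed $t$, the function $g(\cdot,t)$ is supermodular on the ideals, so (T1) and (T2) give $F(t)$. They also give $A(t)$: a node belongs to it exactly when some ideal containing that node attains $F(t)$.

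For fixed $A$, (2) gives $g(A,t)=\min_{0\le j\le|A|}(jt+\gamma_j)$. To find $\gamma_j$, let exactly $j$ rows pay $t-e_v$, which they may do in any column. Match the other rows at cost $b_v$ or $-d(u,v)$. This is a minimum-cost matching problem of prescribed size. Thus $g(A,\cdot)$ is available explicitly.

Start from $A(-1)=\emptyset$ and $A(L)=V$. Suppose that we know $A=A(t_1)\subsetneq B=A(t_2)$. The difference $g(B,\cdot)-g(A,\cdot)$ is non-decreasing, negative at $t_1$ and non-negative at $t_2$. Compute its first zero $\theta$ and the ideal $X=A(\theta)$. Then $A\subsetneq X\subseteq B$, because $A$ and $B$ tie at $\theta$.

If $X\ne B$, recurse on $[t_1,\theta]$ and $[\theta,t_2]$. If $X=B$, then $F=g(B,\cdot)$ on $[\theta,t_2]$. For $t\in[t_1,\theta]$, Lemma 2(ii) gives
$$g(A(t),t)-g(A,t)\le g(A(t),\theta)-g(A,\theta)\le0,$$
so $F=g(A,\cdot)$ there.

Each split inserts a new ideal into a chain, so there are fewer than $2n$ calls. Every $\theta$ is a signed sum of polynomially many input numbers, divided by an integer at most $n$. We obtain $F$ explicitly and read off its rises and falls. ∎

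For example, take two entry nodes with interval $[0,2]$, followed by one node with $[1,1]$, followed by four parallel nodes with $[5,5]$. Then
$$F(t)=2\rho(t;0,8)+2\rho(t;\tfrac32,\tfrac92).$$
At $t=3/2$ the worst case switches from long entry nodes to short ones. When $a=0$, the ideal $V$ is optimal for all $t\ge0$, the curve is concave there, and (2) is a weighted form of the duality in [6], [7].

**Few cores.** On $m$ cores, an activation executes at most
$$F_m(t)=\min_{0\le u\le t}\{F(u)+m(t-u)\}$$
within $t$ time units of its release. For $\tau_1$ this bound is within a factor of two of the truth. Choose $u$ with $F(u)=m(t-u)$, and choose $c$ attaining $F(u)$. If $\tau_1$ occupies all cores for at least $t-u$ time units, it executes at least $F(u)$. Otherwise all its ready nodes run during at least $u$ time units. By induction along the graph, as in [13], each node then executes at least $\rho(u;e_v(c),c_v)$. In both cases the work is at least $F(u)\ge F_m(t)/2$.

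## IV. Exact Workload in a Window and Schedulability Condition

Let $R$ satisfy $L\le R\le T$. The *latest release time* $\ell_v$ is $R$ minus the largest $b$-length of a path starting with $v$. Unlike in [1], it is computed from the maxima and measured from the release of the task. We have $0\le\ell_v\le R-b_v$, and $\ell_u+b_u\le\ell_v$ on every edge $u\to v$.

**Definition 2 (Admissible behaviour).** A behaviour of a task consists of releases at least $T$ apart, requirements for each activation, and a preemptive execution on unlimited cores that respects the edges. It is *admissible* if, in each activation with release time $r$, every node $v$ unfinished at a time $x$ has executed for at least $x-r-\ell_v$.

Admissible activations complete within $R$. An uninterrupted execution is admissible if each $v$ starts by $r+\ell_v$. By induction along the graph, this includes the delay-free execution.

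**Lemma 3 (GFP behaviours are admissible).** *If $R$ bounds the response time of a task for all release patterns and requirements, then its behaviour in every GFP schedule is admissible.*

*Proof.* Suppose $v$ is unfinished at $x$ and has executed for $p$. Raise the requirements of $v$ and its descendants to their maxima. The schedule up to $x$ is unaffected, and the activation now ends no earlier than $x+(R-\ell_v)-p$. This time is at most $r+R$. ∎

**Definition 3 (Window workloads).** $W^{\mathrm{CI}}(\Delta)$ is the largest work of an admissible behaviour in a window of length $\Delta$. $W^{\mathrm{NC}}(\Delta)$ is the same maximum when no earlier activation is pending at the start of the window. $H(\Delta)$ is the same maximum for a behaviour with one activation.

**Lemma 4 (One activation).** *$H(\Delta)$ is computable in strongly polynomial time.*

*Proof.* Let the window be $[0,\Delta]$. We first remove interruptions. If the release $r$ is non-negative, use the delay-free execution. Otherwise, consider the nodes that are ready and unfinished at time $0$. If such a node has executed for $p_v$, run it uninterruptedly from $-p_v$. Admissibility gives $-p_v\le r+\ell_v$. Run all other nodes as soon as they are ready.

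The nodes finished by $0$ complete no later than before, so the edges are respected. Every other node has the same work left at time $0$ and performs it no later than before. By induction, each $v$ starts by $r+\ell_v$.

Consequently $H(\Delta)$ is the maximum of $\sum_v[\rho(f_v;0,\Delta)-\rho(s_v;0,\Delta)]$ over the polytope $Q$ defined by
$$-R\le r\le\Delta,\quad r\le s_v\le r+\ell_v,\quad a_v\le f_v-s_v\le b_v,\quad f_u\le s_v\ \ (u\to v).$$
This polytope is closed under coordinatewise maximum and minimum.

Give each of the $2n$ variables $s_v,f_v$ a label $0$, $1$ or $2$, confining it to $(-\infty,0]$, $[0,\Delta]$ or $[\Delta,\infty)$. For a fixed labelling $z$ the objective is linear, so (T1) gives its optimum $\psi(z)$. If two points fit $z$ and $z'$, their maximum fits $\max(z,z')$ and their minimum fits $\min(z,z')$. The objective is separable, so this exchange preserves the sum of the values. Thus the feasible labellings form a lattice on which $\psi$ is supermodular.

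Encode $z$ as the set of pairs $(x,i)$ with $1\le i\le z_x$. To find the smallest feasible labelling containing $(x,1)$ or $(x,2)$, compute the least point of $Q$ with $x\ge0$ or $x\ge\Delta$, respectively. Give each coordinate its lowest fitting label, and raise that of $x$ to $i$ if necessary. The least point of $Q$ itself gives the smallest labelling overall. Now apply (T2). ∎

**Theorem 2 (Exact window workloads).** *For $L\le R\le T$, and with $W^{\mathrm{NC}}(x)=0$ for $x\le0$,*
$$W^{\mathrm{NC}}(\Delta)=\lfloor\Delta/T\rfloor\,C+F(\Delta\bmod T),$$
$$W^{\mathrm{CI}}(\Delta)=\max\Big\{H(\Delta),\ \max_{\max(0,R-\Delta)\le\phi\le T}\Big[C-\sum_v\rho(\phi;\ell_v,b_v)+W^{\mathrm{NC}}(\Delta+\phi-T)\Big]\Big\}.$$
*Both are computable in polynomial time for any given $\Delta\ge0$.*

*Proof.* Without carry-in, activation $j=0,1,\dots$ is released at least $jT$ into the window and contributes at most $F(\Delta-jT)$. Periodic delay-free activations attain these bounds. Their sum is the first formula, because $L\le T$.

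For the second formula, let $-\phi$ be the last release in $[-T,0]$, with $\phi=T$ if there is none. Earlier activations have completed by time $0$. Later ones are released from $T-\phi$ onwards and contribute at most $W^{\mathrm{NC}}(\Delta+\phi-T)$.

If $\phi<R-\Delta$, the later activations contribute nothing, and the total is at most $H(\Delta)$. Otherwise, admissibility leaves each node $v$ at most $b_v-\rho(\phi;\ell_v,b_v)$ to execute after time $0$. This proves the upper bound.

The value $H(\Delta)$ is attained by definition. The bracket is attained by running each node of the first activation for $b_v$ from time $\ell_v-\phi$. That activation ends by $R-\phi\le\Delta$, and the worst pattern without carry-in follows from $T-\phi$.

By Theorem 1, the bracket is continuous and piecewise linear in $\phi$, with $O(n)$ breakpoints in $[0,T]$. They occur where $\phi\in\{\ell_v,\ell_v+b_v\}$, or where $\Delta+\phi$ is congruent to $\hat e_k$ or $\hat e_k+\hat c_k$ modulo $T$. It suffices to test these offsets and the two endpoints. ∎

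In particular, the search over offsets that [1] performs for tasks *without* carry-in is unnecessary.

Let $\Omega_i(\Delta)$ be $\sum_{j<i}W_j^{\mathrm{NC}}(\Delta)$ plus the $m-1$ largest of the differences $W_j^{\mathrm{CI}}(\Delta)-W_j^{\mathrm{NC}}(\Delta)$, $j<i$. If there are fewer differences, all are included.

**Theorem 3 (Sufficient schedulability condition).** *Suppose that, in priority order, we find numbers $R_i\le D_i$ with*
$$R_i\ \ge\ L_i+\frac{C_i-L_i+\Omega_i(R_i)}{m}, \tag{3}$$
*where the workloads of $\tau_j$ are computed from $R_j$. Then every $\tau_i$ has response time at most $R_i$ under GFP on $m$ cores.*

*Proof.* Assume the claim for the tasks above $\tau_i$, so that Lemma 3 applies to them. Consider the first activation of $\tau_i$ that exceeds $R_i$, and let $r$ be its release. Discard releases after $r+R_i$, so that it eventually completes.

Let $t_0\le r$ be the earliest time such that higher priority nodes occupy all cores throughout $[t_0,r)$. Just before $t_0$, at most $m-1$ such nodes are ready, so at most $m-1$ tasks have carry-in. Higher priority work in $J=[t_0,t_0+R_i]$ is therefore at most $\Omega_i(R_i)$.

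Trace a path back from the last node of the activation to complete, always choosing a last-completing parent. Let $y\le L_i$ be its actual length, and let $x$ be the amount it executes in $J$. The activation is unfinished at the end of $J$, so $x<y$. Whenever the path is not running in $J$, all cores run higher priority nodes or other nodes of this activation. Hence $m(R_i-x)\le\Omega_i(R_i)+C_i-y$, and
$$R_i<y+\frac{C_i-y+\Omega_i(R_i)}{m}\le L_i+\frac{C_i-L_i+\Omega_i(R_i)}{m}.$$
This contradicts (3). ∎

The function $\Omega_i$ is non-decreasing. For integer parameters, iterating the rounded-up right-hand side of (3) therefore gives a pseudo-polynomial test.

**The gain from minimum requirements.** Let $m=3$. Give $\tau_1$ a sequence of $k$ layers, each of three parallel nodes with interval $[1,1]$. Separate consecutive layers by one node with $[3,3]$, and set $D_1=6k$ and $T_1=6k+3$. Let $\tau_2$ be one node with requirement $1$ and $D_2=3$.

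Condition (3) holds for $R_1=6k$. A window of length $3$ contains work of only one activation and at most one layer, and the separators run sequentially. So $W_1^{\mathrm{CI}}(3)\le6$, and (3) holds for $R_2=3$.

If the separators could take zero time, $\tau_2$ would have response time $(k+1)/\sigma$ at speed $\sigma$. Thus every test that is safe for arbitrarily early completions, which is the setting of [2]–[4], must reject this set on three cores whenever $\sigma<(k+1)/3$. We do not claim dominance on every task set, since those analyses bound carry-in by other means than the times $\ell_v$. The curve $F$ can be used in them as a carry-out bound.

## V. Tasks That Are Never Delayed

Definition 2 allows delays that may never occur. In particular, $\tau_1$ is never delayed when it has enough cores, and one may hope to exploit this. The *peak* of a DAG is the largest number of nodes that run simultaneously in a delay-free execution, over all requirements.

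The peak is easy to compute at both extremes. If $a=b$, there is only one execution. If $a=0$, it is the size of a largest antichain of nodes with $b_v>0$. We show that arbitrarily narrow intervals make it inapproximable.

**Lemma 5 (Encoding independent sets).** *Fix an integer $k\ge2$ and $\eta>0$. Take a graph with $h\ge3$ vertices, at least one edge and independence number $\alpha$. In polynomial time we can build a DAG with $h^{k+1}\le n\le3h^{k+1}$ nodes, polynomially bounded integer parameters and $b_v\le(1+\eta)a_v$, such that:*

*(i) its peak is at most $\alpha^k+2h+2$;*

*(ii) in some delay-free execution, at least $\alpha^k$ nodes of length $1$ start at a common time $O$, and at most $h+2$ nodes run at any earlier time.*

*Proof.* Number the edges $E_1,\dots,E_p$. Put $K=h^k$ and $P=K(1+\lceil1/\eta\rceil)$. The DAG has three parts.

- *Spine.* Stage $i$ consists of two nodes $z_{i,u}$, one for each $u\in E_i$, with interval $[P-K,P]$. Both are children of both nodes of stage $i-1$, if $i>1$. A node $o$ of fixed length $P$ follows both nodes of stage $p$.
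- *Chains.* Each vertex $u$ has a chain $y_{u,1},\dots,y_{u,p},w_{u,1},\dots,w_{u,K}$. The $y$-nodes have fixed length $P$, and the $w$-nodes have fixed length $1$. If $u\in E_i$, there is also an edge $z_{i,u}\to y_{u,i}$.
- *Leaves.* Number the $k$-tuples of vertices from $1$ to $K$, as in the usual graph-product amplification. Leaf $j$ has fixed length $1$. Its parents are $o$ and the nodes $w_{u,j}$ for all $u$ in tuple $j$.

The number of nodes is $2p+1+h(p+K)+K$, which lies in the stated range.

Fix a delay-free execution. Let $\zeta_{i,u}$, $Y_u$ and $O$ be the completion times of $z_{i,u}$, $y_{u,p}$ and $o$. Then
$$Y_u=\max\Big(pP,\ \max_{i:\,u\in E_i}\{\zeta_{i,u}+(p-i+1)P\}\Big), \tag{4}$$
and leaf $j$ starts at $\max(O,\max_u Y_u+j)$, where $u$ ranges over its tuple.

(i) Call $u$ *ahead* if $Y_u<O$. If $z_{i,u}$ completes last in its stage, then $O\le\zeta_{i,u}+(p-i+1)P\le Y_u$. So every edge has an endpoint that is not ahead, and the vertices that are ahead form an independent set.

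A leaf that starts at $O$ has all its vertices ahead, so there are at most $\alpha^k$ such leaves. Any other leaf $j$ runs during $[Y_u+j,Y_u+j+1)$ for some $u$. For fixed $u$ these intervals are disjoint, so at most $h$ of these leaves run at once. The chains and the spine add at most $h+2$ running nodes.

(ii) Let $I$ be a maximum independent set. Give $z_{i,u}$ its minimum if $u\in I$, and its maximum otherwise. Every stage has a node of length $P$, so $O=(p+1)P$. For $u\in I\cap E_i$ we have $\zeta_{i,u}=iP-K$. By (4), $Y_u\le O-K$ for all $u\in I$. Hence all $\alpha^k$ leaves with tuples in $I$ start at $O$. No leaf starts earlier. ∎

We use Zuckerman's theorem [17] in its gap form: for every $\delta>0$, it is NP-hard to distinguish $h$-vertex graphs with $\alpha\le h^\delta$ from those with $\alpha\ge h^{1-\delta}$.

**Theorem 4 (Limits of efficient analysis).** *Fix $0<\varepsilon<1/2$ and $\eta>0$. Consider two tasks and $m\le n^\varepsilon$ cores, where $\tau_1$ has $n$ nodes with $b_v\le(1+\eta)a_v$, and $\tau_2$ is one node with requirement and deadline $1$. Even when all parameters are integers polynomial in $n$, it is NP-hard to distinguish the following cases.*

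*(a) On $m$ cores, no ready node ever waits and all deadlines are met.*

*(b) On any $m'\ge m$ cores, $\tau_2$ can have response time at least $n^{1-\varepsilon}/m'$.*

*It is also NP-hard to approximate, within a factor $n^{1-2\varepsilon}$, either the peak or the largest work of a delay-free activation in a window of length $1$.*

*Proof.* Fix $k>2/\varepsilon$ and $\delta=1/k$, and let $\tau_1$ be the DAG of Lemma 5. Set $D_1=T_1=T_2=L_1$ and $m=3h+3$. For large $h$, we have $m\le n^\varepsilon$ and $h^{k-1}\ge n^{1-\varepsilon}$.

If $\alpha\le h^{1/k}$, the peak is at most $3h+2=m-1$. Then $\tau_1$ runs without delay and always leaves a core for $\tau_2$. This is (a).

If $\alpha\ge h^{1-1/k}$, use the requirements of Lemma 5(ii). On $m'\ge m$ cores, $\tau_1$ runs without delay until $O$, when at least $h^{k-1}$ unit leaves become ready. In the next $x$ time units at most $m'x$ of them complete. All cores therefore stay busy with $\tau_1$ for at least $h^{k-1}/m'-1$ time units. Releasing $\tau_2$ at $O$ gives (b).

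The peak and the work in a unit window are both below $n^\varepsilon$ in the first case. In the second case both are at least $n^{1-\varepsilon}$. ∎

**Corollary 1 (No test is close to exact).** *Fix $0<\varepsilon<1$, and let $n$ be the number of nodes of the largest task. Unless P = NP, no safe polynomial or pseudo-polynomial test has the following guarantee for arbitrary given priorities and interval requirements: every task set that is GFP schedulable on $m$ unit-speed cores is accepted on $m'\ge m$ cores of speed $\sigma\ge1$, for prescribed $m',\sigma$ with $m'\sigma\le n^{1-\varepsilon}m$.*

*Proof.* Apply Theorem 4 with $\varepsilon/3$. The test must accept in case (a). In case (b), speed $\sigma$ divides all times by $\sigma$, so the response time of $\tau_2$ can reach $n^{1-\varepsilon/3}/(m'\sigma)\ge n^{\varepsilon/3}>1$. A safe test must then reject. ∎

The priorities in this construction are not deadline-monotonic, so the corollary is consistent with the constant speed-up bounds known for that order [18].

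## VI. Conclusions

This paper determined the workload of a DAG task whose nodes have minimum and maximum execution requirements. On unlimited cores, one activation is exactly represented by at most $n$ ramps. If nodes may be delayed up to their latest release times, the exact workload in any window is computable in polynomial time. If they are never delayed, it is NP-hard to approximate within $n^{1-\varepsilon}$. We have not evaluated the test experimentally. It also remains open whether the ramps can be found in strongly polynomial time by network flows alone, without general submodular optimization.

## References

[1] J. Marinho and S. M. Petters, "Timing analysis for DAG-based and GFP scheduled tasks," arXiv:1406.1133, 2014.

[2] A. Melani, M. Bertogna, V. Bonifaci, A. Marchetti-Spaccamela and G. Buttazzo, "Response-time analysis of conditional DAG tasks in multiprocessor systems," *ECRTS*, 2015.

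[3] J. Fonseca, G. Nelissen and V. Nélis, "Improved response time analysis of sporadic DAG tasks for global FP scheduling," *RTNS*, 2017.

[4] S. Dinh, C. Gill and K. Agrawal, "Analysis of global fixed-priority scheduling for generalized sporadic DAG tasks," arXiv:1905.05119, 2019.

[5] M. Nasri, G. Nelissen and B. B. Brandenburg, "Response-time analysis of limited-preemptive parallel DAG tasks under global scheduling," *ECRTS*, 2019.

[6] C. Greene and D. J. Kleitman, "The structure of Sperner $k$-families," *J. Combin. Theory A* 20, 1976.

[7] A. Frank, "On chain and antichain families of a partially ordered set," *J. Combin. Theory B* 29, 1980.

[8] Q. He, N. Guan, S. Zhao and M. Lv, "Multi-path bound for DAG tasks," arXiv:2310.15471, 2023.

[9] N. Muscettola, "Computing the envelope for stepwise-constant resource allocations," *CP*, 2002.

[10] J. Frank and P. Morris, "Bounding the resource availability of activities with linear resource impact," *ICAPS*, 2007.

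[11] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.* 26, 1978.

[12] M. J. Eisner and D. G. Severance, "Mathematical techniques for efficient record segmentation in large shared databases," *J. ACM* 23, 1976.

[13] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.* 17, 1969.

[14] N. Guan, M. Stigge, W. Yi and G. Yu, "New response time bounds for fixed priority multiprocessor scheduling," *RTSS*, 2009.

[15] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.* 34, 1986.

[16] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory B* 80, 2000.

[17] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing* 3, 2007.

[18] V. Bonifaci, A. Marchetti-Spaccamela, S. Stiller and A. Wiese, "Feasibility analysis in the sporadic DAG task model," *ECRTS*, 2013.
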